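# The Expected Loss of Langevin Dynamics at Singular Minima: From the Hessian Rank to the Learning Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of Langevin dynamics (LD) started at a trained network, divided by the temperature, is used to estimate two different quantities: the Hessian rank and the local learning coefficient. The first use rests on a quadratic approximation. The second rests on an equilibrium that the sampler is not known to reach. We analyze this loss at finite times and low temperature, at arbitrary analytic singularities. For every zero-residual least-squares model that is holomorphic in complex weights, we prove that the expected loss climbs a finite staircase, from half the Hessian rank to the learning coefficient. The reason is a Poincaré inequality that holds uniformly in the temperature for all such models. With real weights, we prove that the late-time loss never underestimates the learning coefficient, and that it can overestimate it. A real run and a complex run therefore bracket the learning coefficient of an interpolating analytic network. For deep linear networks, the complex run is exact at every minimum that realizes the target.

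## Introduction

Langevin dynamics (LD) has become a common way to measure the complexity of a trained neural network (NN). One starts the process at the trained weights, lets it run at a low temperature, and records how far the loss rises. Bar et al. (2024) showed that for a quadratic loss and a suitable preconditioner, the rise is proportional to the Hessian rank. Lau et al. (2025), building on Watanabe (2013), read essentially the same statistic as the *local learning coefficient*, which takes the place of half the parameter count in the Bayesian theory of singular models (Watanabe 2009).

At a singular minimum these readings disagree. For a two-layer linear network of even width $d$ with zero weights and zero target, the Hessian vanishes, while the learning coefficient is $3d^2/8$. Neither derivation says what a finite run returns. The first discards the terms that create the singularity, and the second assumes that the sampler has mixed. Hitchcock and Hoogland (2025) observed that Langevin samplers recover the learning coefficient of large linear networks although the available convergence guarantees do not apply. They posed the explanation as an open problem.

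In this paper, we study the loss of LD at temperature $\varepsilon$ and time $\varepsilon^{-s}$, for $0<s<1$. We use neither a quadratic approximation nor a mixing assumption. Our main result concerns least-squares models that are holomorphic in complex weights, such as polynomial or tanh networks of any architecture. At every zero of the loss, the normalized expected loss converges to a nondecreasing step function of $s$, which we identify. Its first value is half the Hessian rank and its last value is the learning coefficient. The two readings are thus the two ends of one curve.

We also treat arbitrary real-analytic losses. There, the loss is asymptotically a mixture of Gamma laws whose shapes lie in a finite set of rationals. At late times, every shape is at least the learning coefficient. We give a polynomial loss for which the estimate is too large by a factor of at least two, so no general consistency theorem holds for real weights.

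Finally, we apply the results to estimation. Running LD once with real weights and once with complex weights gives an upper and a lower bound on the learning coefficient of a real network. For deep linear networks, the lower bound is exact.

## Preconditioned Langevin Dynamics at a Singular Minimum

Let $f$ be real analytic near a local minimum, placed at $0\in\mathbb R^n$, with $f(0)=0$ and $f\not\equiv0$. Write $H=\nabla^2f(0)$. For a fixed positive definite preconditioner $G$, consider

$$d\theta_t=-G\nabla f(\theta_t)\,dt+\sqrt{2\varepsilon}\,G^{1/2}dn_t,\qquad \theta_0=0,\tag{1}$$

where $n_t$ is a standard Brownian motion. We stop the process when it leaves a small fixed ball $U$, so nothing is assumed about $f$ elsewhere. The normalized loss is

$$\ell_t=f(\theta_t)/\varepsilon .$$

Equation (1) is the rank-revealing dynamics of Bar et al. (2024), with their $\sigma^2=2\varepsilon$. For quadratic $f$, they prove that $\mathbb E\ell_t\to\frac12\operatorname{rank}H$ as $t\to\infty$.

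We let $\varepsilon\to0$ with

$$t=\varepsilon^{-s+o(1)},\qquad 0<s<1.$$

Free diffusion covers a distance $\varepsilon^{(1-s)/2}$ in this time. So these are the polynomial time scales on which the measurement stays local.

The geometry enters through the sets and exponents

$$\Omega(\varepsilon,r)=\{\theta: f(\theta)<\varepsilon,\ |\theta|<r\},\qquad \operatorname{vol}\Omega(\varepsilon^a,\varepsilon^b)=\varepsilon^{\Phi(a,b)+o(1)} .$$

The local learning coefficient $\lambda$ is defined by $\operatorname{vol}\Omega(\varepsilon,r)=\varepsilon^{\lambda+o(1)}$ for small fixed $r$. Its analogue at the radius reached by time $\varepsilon^{-s}$ is

$$\Lambda(s)=\frac{\partial\Phi}{\partial a}\Big(1,\frac{1-s}2\Big).\tag{2}$$

## Analyzing the Expected Loss

This section states the results. The proofs are in the appendix. We begin with the shape of $\Lambda$, which follows from standard volume asymptotics.

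**Proposition 1 (Volume exponents).** *The exponent $\Phi$ exists, and $\Lambda$ is a step function with finitely many steps and rational values. It equals $\frac12\operatorname{rank}H$ for $s<\frac12$, and it equals $\lambda$ for $s$ close to $1$.*

The question is whether the dynamics follows $\Lambda$. The next result holds for every analytic loss.

**Theorem 1 (Loss over time).** *There are finite sets $\mathcal S\subset(0,1)$ and $\mathcal Q\subset\mathbb Q_{\ge0}$ with the following property. For $s\notin\mathcal S$, there are weights $p_q=p_q(\varepsilon,t)\ge0$ with sum one such that, for every integer $j\ge1$,*

$$\mathbb E\,\ell_t^{\,j}=\sum_{q\in\mathcal Q}p_q\;q(q+1)\cdots(q+j-1)+o(1).\tag{3}$$

*For all $s$ close enough to $1$, only values $q\ge\lambda$ receive weight. In particular, $\liminf\mathbb E\ell_t\ge\lambda$ for these $s$.*

The sum in (3) is the $j$th moment of a mixture of Gamma laws, where shape zero means the point mass at zero. The terms correspond to different valleys of the loss. To identify the weights, we need the process to be able to pass between valleys.

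**Definition 1 (No bottleneck).** *The minimum has no bottleneck if there are $K\ge1$ and $r_0>0$ such that, for all $\varepsilon>0$, all $r\le r_0$ and all smooth $u$,*

$$\inf_{c\in\mathbb R}\int_{\Omega(\varepsilon,r)}(u-c)^2\le Kr^2\int_{\Omega(K\varepsilon,Kr)}|\nabla u|^2.\tag{4}$$

**Theorem 2 (The loss staircase).** *Suppose the minimum has no bottleneck. For all but finitely many $s\in(0,1)$, the loss $\ell_t$ converges in law, with all moments, to the Gamma law of shape $\Lambda(s)$. Moreover,*

$$\mathbb E\ell_t\to\Lambda(s),\qquad \frac2t\int_{t/2}^t\ell_{t'}\,dt'\to\Lambda(s)\quad\text{in }L^2 .$$

The limit does not depend on $G$, and a single trajectory suffices to observe it.

**Remark 1.** Condition (4) holds when $f$ is comparable, in some analytic coordinates, to a sum of squared monomials. This includes manifolds of minima with nondegenerate normal Hessian, and diagonal linear networks with full-rank inputs.

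### Complex Weights Reveal the Learning Coefficient

By a *holomorphic model* we mean a loss $f=\|F\|^2$, where the residual map $F$ is holomorphic near $0\in\mathbb C^n$, takes values in some $\mathbb C^N$, and satisfies $F(0)=0$ and $F\not\equiv0$. We run (1) on $\mathbb C^n=\mathbb R^{2n}$. Here $\lambda$ is the log canonical threshold of the ideal generated by the residuals. Our main result places no condition on the singularity.

**Theorem 3 (Expected loss of holomorphic models).** *Every holomorphic model has no bottleneck. Consequently, for every preconditioner and all but finitely many $s\in(0,1)$,*

$$\lim_{\varepsilon\to0}\frac{\mathbb E f(\theta_t)}{\varepsilon}=\Lambda(s),\qquad t=\varepsilon^{-s+o(1)},$$

*and the other conclusions of Theorem 2 hold. The function $\Lambda$ is nondecreasing. It starts at $\frac12\operatorname{rank}H$ and ends at $\lambda$.*

For example, $F(z)=(z_1,z_2^2,z_3^3)$ gives the plateaus $1$, $\frac32$ and $\frac{11}6$, with jumps at $t=\varepsilon^{-1/2}$ and $t=\varepsilon^{-2/3}$. In general, the last plateau is reached before time $1/\varepsilon$, in every dimension.

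The reason for (4) is short. A real function with a small gradient on $\Omega$ is close to a holomorphic function, because $\Omega$ is pseudoconvex. That holomorphic function has a small imaginary part. After resolution of singularities, $\Omega$ is swept out by analytic discs centered at the minimum. On each disc, a holomorphic function with a small imaginary part is nearly constant, and the constant is the same for all discs.

The same inequality applies to the localized posterior of Lau et al. (2025).

**Corollary 1 (A spectral gap at every temperature).** *For a holomorphic model, let $\nu\propto\exp(-f/\varepsilon-\gamma|\theta|^2)$ on a small fixed ball. There are $C$ and $\gamma_0$ such that, for all $\varepsilon>0$ and $\gamma\ge\gamma_0$,*

$$\operatorname{Var}_\nu(u)\le\frac C\gamma\int|\nabla u|^2d\nu .$$

### Real Weights Can Miss the Learning Coefficient

With real weights, the widest valley may lie behind a narrow passage.

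**Proposition 2 (Overestimation).** *For $(x,a)\in\mathbb R^{50}\times\mathbb R$, let*

$$f(x,a)=(|x|^2-a^2)^2\,(|x|^2-a^4)^4 .$$

*Then $\lambda\le\frac14$, but $\liminf\mathbb E\ell_t\ge\frac12$ for every preconditioner and every $s\in(\frac67,1)$.*

This loss is the square of a polynomial. So the complex weights in Theorem 3 cannot be replaced by real ones.

## Application to Learning Coefficient Estimation

Consider a real NN with analytic activations that interpolates its data, and let $f=\|F\|^2$ be its squared error. The residuals extend holomorphically to complex weights near the trained ones. Let $\ell^{\mathbb C}_t$ and $\lambda_{\mathbb C}$ be the normalized loss and the learning coefficient of this extension. The symbols $H$, $\lambda$ and $\ell_t$ refer to the real network.

**Corollary 2 (Two runs bracket the learning coefficient).** *For all $s$ close enough to $1$,*

$$\operatorname{rank}H\ \le\ \lim\mathbb E\ell_t^{\mathbb C}=\lambda_{\mathbb C}\ \le\ 2\lambda\ \le\ 2\liminf\mathbb E\ell_t .$$

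When the two runs agree in the limit, their common value is $2\lambda$.

### Algorithm

The estimator is that of Bar et al. (2024), with complex weights and a running time tied to the temperature.

> **Algorithm 1: Learning coefficient estimation**
>
> **Input:** trained weights $\theta_0$. **Parameters:** $\varepsilon$, $s$, $G$.
>
> 1. Treat the weights as complex, and set $K_{\rm tot}=\lceil\varepsilon^{-1-s}\rceil$.
> 2. Iterate $\theta_{j+1}=\theta_j-\varepsilon G\nabla f(\theta_j)+\sqrt2\,\varepsilon\,G^{1/2}n_{j+1}$ for $K_{\rm tot}$ steps, with independent standard Gaussians $n_j\in\mathbb R^{2n}$. Freeze the iterate if it leaves $U$.
> 3. Return the average of $f(\theta_j)/\varepsilon$ over the second half of the run.

**Proposition 3 (Consistency).** *For all but finitely many $s$, the output converges in probability to the value $\Lambda(s)$ of the complex model. For all $s$ close enough to $1$, it converges to $\lambda_{\mathbb C}$, using $o(\varepsilon^{-2})$ gradient evaluations.*

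### Linear Networks

Consider a linear NN with widths $d_0,\dots,d_L$, input covariance $\Sigma_x\succ0$, and excess loss

$$f(W)=\|(W_L\cdots W_1-B)\Sigma_x^{1/2}\|_F^2 .$$

Let $W^*$ be any real point with $f(W^*)=0$. Put $\rho=\operatorname{rank}B$ and $n_l=d_l-\rho$. In suitable bases, $W_l^*=\operatorname{diag}(I_\rho,C_l^*)$ with $C_L^*\cdots C_1^*=0$.

Call a sequence $n_0=e_0\ge e_1\ge\dots\ge e_L=0$ *feasible* if there are subspaces $U_l\subset\mathbb R^{n_l}$ of dimension $e_l$ with $C_l^*U_{l-1}\subset U_l$.

**Proposition 4 (Exactness for linear networks).** *At every such minimum,*

$$\lambda_{\mathbb C}=2\lambda=\rho(d_0+d_L-\rho)+\min_{e\ \rm feasible}\ \sum_{l=1}^L(e_{l-1}-e_l)(n_l-e_l).\tag{5}$$

*Hence, for $s$ close to $1$, half the output of Algorithm 1 is a consistent estimator of the learning coefficient of the real network.*

The real coefficient has been computed before (Aoyagi 2024; Lehalleur and Rimányi 2024; Hitchcock and Hoogland 2025). What we need is its equality with the complex one.

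Suppose $L\ge2$ and all $C_l^*$ vanish. Then the first term of (5) is the Hessian rank. By homogeneity, the staircase has at most one jump, at $t=\varepsilon^{-(1-1/L)}$. Deeper networks therefore remain on the rank plateau for longer.

## Related Work

Bar et al. (2024) compute the expected loss exactly in the quadratic model. Their formula is the first plateau of the staircase. Watanabe (2009, 2013) relates the equilibrium loss to the learning coefficient through resolution of singularities, and Lau et al. (2025) turn this into a local estimator. These results concern the Gibbs measure, whereas ours concern the process started at the minimum.

Low-noise motion along a smooth manifold of minima is described by Katzenberger (1991) and by Li, Wang and Arora (2022). Gong, He and Shen (2025) prove a low-temperature Poincaré inequality under a local Polyak–Łojasiewicz condition. These assumptions exclude singular minima. For analytic losses, Larsson (2026) uses resolution of singularities to study motion along the zero set, which takes place on the time scale $1/\varepsilon$. Wang and Zhu (2026) study transitions between separate singular wells. We are not aware of an earlier finite-time consistency theorem for Langevin estimation of learning coefficients at arbitrary singularities.

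Several ideas in the proofs come from elsewhere. Theorem 3 combines the $\bar\partial$ estimate of Hörmander (1965) with a conjugate-function inequality of the kind studied by Friedrichs (1937). It is an analytic relative of the Kollár–Shokurov connectedness theorem (see Kollár 1997). The exponent $\Phi$ is related to the threshold polytopes of Libgober and Mustață (2011). Convexity in logarithmic coordinates was used for Poincaré inequalities by Klartag (2013). Theorem 2 adapts the iteration of De Giorgi (1957) and the logarithmic estimate of Moser (1961). Our dynamics is an ordinary reversible diffusion on $\mathbb R^{2n}$, and differs from the "complex Langevin" method of lattice field theory.

## Conclusions

For holomorphic models, the expected loss of LD moves from half the Hessian rank to the learning coefficient in finitely many steps. For real models, its late-time value is an upper bound on the learning coefficient, and the bound can be strict.

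The results are asymptotic in the temperature. Their constants, and the location of the last step, depend on the model. We do not treat minibatch noise or ReLU activations. We also do not determine which real architectures, beyond Remark 1, have no bottleneck. In particular, our guarantee for general deep linear networks uses complex weights.

## A. Proofs

**Conventions.** A linear change of variables makes $G=I$ and preserves $\Phi$ and Definition 1. Extend $f$ from $U$ to a smooth nonnegative function on a flat torus. We choose the extension to be at least the original $f$ on $2U$ and positive outside $\overline U$. Put

$$\beta=1/\varepsilon,\qquad \ell=\beta f,\qquad d\mu=e^{-\ell}dx,\qquad \alpha=\tfrac{1-s}2 .$$

In the time $\tau=\varepsilon t=\varepsilon^{2\alpha+o(1)}$, the process $X_\tau=\theta_t$ has generator $\mathcal L=\Delta-\nabla\ell\cdot\nabla$, which is symmetric in $L^2(\mu)$.

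A quantity is *negligible* if it is $O(\beta^{-j})$ for every $j$. By Lemma 1, the process leaves $U$ with negligible probability, so we may ignore the stopping. Constants $c,C$ may depend on $f$, $G$ and $s$, but not on $\varepsilon$. Balls $B_R$ are centered at $0$.

**Charts.** We use simultaneous resolution of singularities (Hironaka 1964; Watanabe 2009). There is a proper analytic map $\pi$ onto a neighborhood of $0$, which is a diffeomorphism over $\{f>0\}$, such that $f\circ\pi$, $|\pi|^2$ and $\det d\pi$ are locally monomials times nonvanishing functions.

Cover $\pi^{-1}(0)$ by finitely many small cubes centered on it, rescale them, and split them into orthants. In each resulting chart $y\in(0,1)^n$,

$$f\circ\pi=c\,y^k,\qquad \pi=y^m\tilde\pi(y),\qquad dx=\omega(y)\,y^h\prod_j\frac{dy_j}{y_j}.\tag{6}$$

Here $k,m,h$ are nonnegative integer vectors with $m\ne0$, $k_j\ge2m_j$ and $h_j\ge1$. The functions $\tilde\pi$ and $\omega$ are analytic and nonvanishing on the closed cube. To obtain (6), absorb the nonvanishing factor of $f\circ\pi$ into one coordinate, and note that an analytic function bounded by a monomial is divisible by it.

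We take the cubes so small that $\sum_jy_j\partial_j\log|\pi|\ge\frac12$. We write $\psi$ for the members of a smooth partition of unity near $\pi^{-1}(0)$, subordinate to the cubes.

### A.1 Proof of Proposition 1

In the coordinates $\xi=-\log y$, the volume in a chart is comparable to the integral of $e^{-h\cdot\xi}$ over a polyhedron. Therefore

$$\Phi(a,b)=\min_{\rm charts}\ \min\{h\cdot z:\ z\ge0,\ k\cdot z\ge a,\ m\cdot z\ge b\}.\tag{7}$$

This function is continuous, homogeneous and piecewise linear, with rational coefficients. In the same way, $\lambda=\min h_j/k_j=\Phi(1,0)$. Hence $\partial_a\Phi(1,b)=\lambda$ for small $b>0$.

By the splitting lemma, $f=|x'|^2+g(x'')$ in suitable coordinates, where $x'$ has dimension $\operatorname{rank}H$. The function $g$ is nonnegative with zero Hessian at $0$, so $g=O(|x''|^4)$. For $a/4<b<a/2$, this gives $\Phi=\frac a2\operatorname{rank}H+b(n-\operatorname{rank}H)$. ∎

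### A.2 Proof of Theorem 1

Let $\mathcal S$ be the set of $s$ for which $\alpha=m_j/k_j$ in some chart, and fix $s\notin\mathcal S$. The argument applies to every regular start in the sense of Lemma 1. Let $w$ be the function given by that lemma.

Put $z=-\log y/\log\beta$. By Lemma 1, outside an event of probability $\beta^{-c}$, the point $z$ is within $o(1)$ of the compact set

$$Z=\{z\in[0,C_0]^n:\ k\cdot z\ge1,\ m\cdot z\ge\alpha\}.$$

The bound $C_0$ is available because $\mu\{z_j>C_0\}=O(\beta^{-C_0})$, while the density of $X_\tau$ is at most $\beta^C$.

For $z\in Z$ with support $J$, choose a vector $v$ supported on $J$ as follows.

* **(a)** Suppose some $j\in J$ has $k_j>0$, and either $m_j=0$ or $m\cdot z>\alpha$. Take $v=e_j/k_j$.
* **(b)** Otherwise $m\cdot z=\alpha$. If the restrictions $k_J,m_J$ are linearly independent, take a rational $v$ with $k\cdot v=1$ and $m\cdot v=0$.
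* **(c)** Otherwise $k_J$ is proportional to $m_J$. Then $k\cdot z>1$, because $s\notin\mathcal S$. Take $v=0$.

The vectors $v$ can be drawn from a finite list that does not depend on $s$. Put $q=h\cdot v$ and $D=\sum_jv_jy_j\partial_j$.

Give each $z$ a small neighborhood, which we call its patch. In case (c), $\ell\le\beta^{-c}$ on the patch. In cases (a) and (b), $D\ell=\ell$, and $y_j\le\beta^{-c}$ on the patch for $j\in J$. If the patch is small enough, (6) gives

$$|D\pi|\le C|\pi|\big(|m\cdot v|+\max_{j\in J}y_j\big)\le\sqrt\tau\,\beta^{-c'} .\tag{8}$$

Cover $Z$ by finitely many patches, and take a smooth partition of unity $\chi(z)$ near $Z$ subordinate to them. For each chart and patch, let

$$M_j=\int\psi\chi\,\ell^jw^2\,d\mu .$$

In cases (a) and (b), integration by parts along $D$ gives

$$M_{j+1}-(q+j)M_j=\int\frac{D(\psi\chi\omega)}{\omega}\,\ell^jw^2\,d\mu+2\int\psi\chi\,\ell^jw\,Dw\,d\mu .$$

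The first term is $o(1)\int\ell^jw^2d\mu$, because $D\chi=O(1/\log\beta)$ and $D(\psi\omega)=O(\beta^{-c})$. The second term is $o(1)$, by (8), Lemma 1 and Cauchy–Schwarz.

The sum of $M_j$ over charts and patches is $(1+o(1))\mathbb E\ell(X_\tau)^j+o(1)$. By induction on $j$, all moments are bounded and

$$M_j=q(q+1)\cdots(q+j-1)\,M_0+o(1).\tag{9}$$

This also holds in case (c), where $q=0$. If $q<0$, then $M_1\ge0$ forces $M_0\to0$. Summing (9) and normalizing the weights proves (3).

Now suppose $\alpha<\min\{m_j/k_j:m_j>0\}$. Outside case (a), every $j\in J$ with $k_j>0$ has $m_j>0$. Then $k\cdot z<m\cdot z/\alpha=1$, which is impossible in $Z$. So case (a) always applies, and $q=h_j/k_j\ge\lambda$. ∎

### A.3 Proof of Theorem 2

Exclude $\mathcal S$ and the finitely many $s$ for which $\Phi$ is not differentiable at $(1,\alpha)$. We use the patches of A.2.

Suppose the center $z$ of a patch has $h\cdot z>\Phi(1,\alpha)$. We may choose the patch so small that its $\mu$-measure is at most $\varepsilon^{\Phi(1,\alpha)+c}$. Then $M_0\to0$ by Lemma 4.

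Suppose instead that $h\cdot z=\Phi(1,\alpha)$. In all three cases, $z+\delta v$ is feasible in (7) for $(a,b)=(1+\delta,\alpha)$, for small $\delta$ of either sign. Thus

$$\Phi(1+\delta,\alpha)\le\Phi(1,\alpha)+\delta q,$$

which forces $q=\Lambda(s)$. By (9), all moments converge to those of the Gamma law of shape $\Lambda(s)$. This law is determined by its moments.

For the time average, the case $\Lambda(s)=0$ is immediate, so let $\Lambda(s)>0$. Take $t_1<t_2$ in $[t/2,t]$ with $t_2-t_1\ge t/\log\beta$. Reweight the law at time $t_1$ by $\ell_{t_1}/\mathbb E\ell_{t_1}$. This is a regular start, so (9) holds for the reweighted process at time $t_2$. The non-minimizing patches still have vanishing mass, by Cauchy–Schwarz and $\mathbb E\ell_{t_1}^2\le C$. Hence

$$\mathbb E\,\ell_{t_1}\ell_{t_2}\to\Lambda(s)^2 .$$

This holds along every choice of such pairs, and therefore uniformly. The remaining pairs form a vanishing fraction and contribute bounded terms. The $L^2$ convergence follows. ∎

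### A.4 Proof of Theorem 3 and Corollary 1

Apply complex resolution of singularities to the ideals generated by the residuals and by the coordinates. We obtain a proper holomorphic map $\pi$, injective off a null set, and finitely many unit polydiscs that cover $\pi^{-1}(B_{r_0})$. Each polydisc is centered at a point of $\pi^{-1}(0)$, and in each of them

$$\|F\circ\pi\|\asymp|y^{k}|,\qquad|\pi|\asymp|y^{m}|,\qquad|\det d\pi|\asymp|y^{h}|$$

for some new exponents $k,m,h$. In each polydisc, let

$$T=\{y:\ |y^k|^2<C\varepsilon,\ |y^m|<Cr\}.$$

For suitable $C$ and $K$, the sets $\pi(T)$ cover $\Omega=\Omega(\varepsilon,r)$ and lie in $\Omega'=\Omega(K\varepsilon,Kr)$. Each $T$ is invariant under $y\mapsto\zeta y$ for $|\zeta|\le1$. The measure $|y^h|^2dy$ is invariant when $|\zeta|=1$.

Let $g$ be holomorphic on $\Omega'$, and let $y\in T$. The function $g_y(\zeta)=g(\pi(\zeta y))$ is holomorphic on the closed unit disc, and $g_y(0)=g(0)$. Parseval's identity gives

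$$\int_{|\zeta|=1}|\operatorname{Re}g_y-\operatorname{Re}g(0)|^2\le\int_{|\zeta|=1}|\operatorname{Im}g_y|^2 .$$

Integrate over $T$ against $|y^h|^2dy$ and sum over the polydiscs. The value $g(0)$ is the same for all of them, so

$$\int_\Omega|\operatorname{Re}g-\operatorname{Re}g(0)|^2\le C\int_{\Omega'}|\operatorname{Im}g|^2 .\tag{10}$$

The set $\Omega'$ is pseudoconvex, since $\|F\|^2$ is plurisubharmonic. Theorem 2.2.3 of Hörmander (1965) states that on a bounded pseudoconvex open set, every $\bar\partial$-closed $(0,1)$-form $\vartheta\in L^2$ equals $\bar\partial v$ for some $v$ with $\|v\|_2^2\le e\operatorname{diam}^2\|\vartheta\|_2^2$.

Given a real smooth $u$, apply this to $\vartheta=\bar\partial u$. Then $g=u-v$ is holomorphic, and

$$\int_{\Omega'}|u-g|^2\le Cr^2\int_{\Omega'}|\nabla u|^2 .$$

Both $|\operatorname{Im}g|$ and $|u-\operatorname{Re}g|$ are at most $|u-g|$. So (10) gives (4), with $c=\operatorname{Re}g(0)$. Theorem 2 now applies, and Corollary 1 is Lemma 2(ii).

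It remains to prove monotonicity. Let $\mathcal K(\varepsilon,r)$ be the Bergman kernel of $\Omega(\varepsilon,r)$ at $0$, that is, the supremum of $|g(0)|^2/\int|g|^2$ over holomorphic $g$. Constant functions give the first bound below. The mean value inequality on the discs above gives the second:

$$\mathcal K(\varepsilon,r)\ge\frac1{\operatorname{vol}\Omega},\qquad \mathcal K(K\varepsilon,Kr)\le\frac C{\operatorname{vol}\Omega}.$$

Hence $\mathcal K(\varepsilon^a,\varepsilon^b)=\varepsilon^{-\Phi(a,b)+o(1)}$.

Berndtsson (2006) proved that the logarithm of the Bergman kernel of the slices of a pseudoconvex domain is plurisubharmonic in the parameters. Apply this to

$$\{(a,b,x):\ \log\|F(x)\|^2+\operatorname{Re}a<0,\ \ \log|x|+\operatorname{Re}b<0,\ \ \operatorname{Re}b>-\log r_0\}.$$

The slices depend only on the real parts of $a$ and $b$, so $\log\mathcal K(e^{-a},e^{-b})$ is convex. Hence $\Phi$ is convex. By homogeneity, $\Lambda(s)=\partial_a\Phi(1/\alpha,1)$, which is nondecreasing in $s$. ∎

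### A.5 Proof of Remark 1

We may replace $\Omega(\varepsilon,r)$ by the set where every $|x_i|<r$ and every squared monomial is below $\varepsilon$. Its coordinate sections are symmetric intervals of length at most $2r$. Flipping the sign of a coordinate therefore changes $u$ by $O(r\|\nabla u\|_2)$ in $L^2$. So it suffices to treat functions that are even in every coordinate. The positive part of the set is convex in logarithmic coordinates. The proof of Lemma 3(i) now applies, with $\Psi=|x|^2/r^2$. ∎

### A.6 Proof of Proposition 2

We keep the original coordinates, since $G$ changes the Dirichlet form only by bounded factors. Take $2U\subset B_{1/8}$.

Near a point with $|x|=a^2\ne0$, the loss is comparable to the fourth power of the distance to a hypersurface. Such points accumulate at $0$, so $\lambda\le\frac14$.

*The process avoids this valley.* Let $p_\tau$ be the density of $X_\tau$ with respect to $\mu$, and put $\tau_0=\varepsilon^{1/6}$. After rescaling space by $\varepsilon^{1/12}$, the function $\ell$ has bounded derivatives on the unit ball. Interior parabolic estimates then bound the transition density to $0$ in time $\tau_0$, from any starting point, by $C\varepsilon^{-51/12}$. By symmetry, $p_{\tau_0}\le C\varepsilon^{-51/12}$. Consequently,

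$$\int_{\tau_0}^\infty\!\!\int|\nabla p_{\tau'}|^2d\mu\,d\tau'\le\int p_{\tau_0}^2d\mu\le C\varepsilon^{-51/12}.$$

Put $R=\varepsilon^{1/13}$. Let $0\le u\le1$ satisfy $|\nabla u|\le C/R$, equal $1$ on $\{|a|\ge R/2,\ |x|\le|a|/4\}$, and vanish outside $\{|a|\ge R/4,\ |x|\le|a|/3\}$. Cut it off outside $U$, in a region where the extended loss is bounded below.

On the angular transition region, $f\ge cR^{12}$, so that region has negligible measure. On the radial transition region, $f\ge cR^4(|x|^2-a^4)^4$, which confines $x$ to the scale $(\varepsilon/R^4)^{1/8}=\varepsilon^{9/104}$. Hence

$$\int|\nabla u|^2d\mu\le CR^{-1}\varepsilon^{50\cdot9/104}=C\varepsilon^{51/12}.$$

By Lemma 1, $\mathbb Eu(X_{\tau_0})$ is negligible. We have $\frac d{d\tau}\mathbb Eu(X_\tau)=-\int\nabla u\cdot G\nabla p_\tau\,d\mu$. Cauchy–Schwarz now gives $\mathbb Eu(X_\tau)\le o(1)+C\sqrt\tau\to0$.

*The loss elsewhere.* Write $\theta=(x,a)$ and $g=|x|^2-a^2$. Let $\chi$ equal $1$ on $B_R$ and vanish outside $B_{\varepsilon^{1/14}}$, with $|\theta||\nabla\chi|=O(1/\log\beta)$. Let $\zeta$ be an angular cutoff that equals $1$ near the cone $\{g=0\}$ and is supported where $\frac12\le|x|/|a|\le2$. Define the following field, cut off outside $U$:

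$$V=\chi\,\frac{\theta}{12}+(1-\chi)\,\zeta\,\frac{g\nabla g}{2|\nabla g|^2}.$$

Consider the points of $U$ with $f\le\varepsilon\log^2\beta$. They carry all but negligible probability.

On the support of the first term of $V$,

$$|\theta\cdot\nabla f/12-f|\le C|\theta|^5f^{3/4}=o(\varepsilon),\qquad \operatorname{div}(\theta/12)=51/12 .$$

On the support of the second term,

$$|g|/|\theta|\le C\varepsilon^{1/2}R^{-5}\log\beta=o(R).$$

There, the field $g\nabla g/(2|\nabla g|^2)$ has divergence $\frac12+o(1)$, and the derivative of $f$ along it is $(1+o(1))f$.

Thus, at the points under consideration,

$$|V|\le C\varepsilon^{1/14},\qquad V\cdot\nabla\ell\le(1+o(1))\ell+o(1),\qquad \operatorname{div}V\ge\tfrac12(1-u)-o(1).$$

The last bound uses the fact that such a point outside $B_R$ either lies close to the cone or has $u=1$.

With $w$ from Lemma 1, integration by parts gives

$$\int V\cdot\nabla\ell\;w^2d\mu=\int\operatorname{div}V\;w^2d\mu+2\int wV\cdot\nabla w\,d\mu .$$

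The last term is at most $\varepsilon^{1/14-\alpha+o(1)}$ in absolute value. It vanishes in the limit when $s>\frac67$. Therefore $\liminf\mathbb E\ell_t\ge\frac12$. ∎

### A.7 Proof of Corollary 2

The complex model has real Hessian rank $2\operatorname{rank}H$. So Theorem 3 gives the first inequality and the equality. Theorem 1 gives the last inequality.

The inequality $\lambda_{\mathbb C}\le2\lambda$ is the standard comparison of complex and real thresholds (see Saito 2007). A principalization of the ideal of residuals can be chosen over $\mathbb R$ and complexified (Bierstone and Milman 1997). Both numbers are then minima of the same ratios, namely the order of the Jacobian plus one, divided by the order of the ideal. For $\lambda_{\mathbb C}$, the minimum is over the divisors that meet the complex fiber over $0$. For $2\lambda$, it is over those that meet the real fiber. ∎

### A.8 Proof of Proposition 3

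We use the extended loss, which changes nothing before the exit from $U$. The proof of Theorem 2 also applies to the average of the diffusion's loss over the grid times.

Itô's formula gives $\int_0^t\mathbb E|\nabla f|^2\le C\varepsilon t$. Write $\bar t$ for the last grid time before $t'$. By Girsanov's theorem, the relative entropy of the diffusion with respect to the interpolated Euler scheme is

$$\frac1{4\varepsilon}\int_0^t\mathbb E|\nabla f(\theta_{t'})-\nabla f(\theta_{\bar t})|^2dt'\le\frac C\varepsilon\Big(\varepsilon^2\!\int_0^t\mathbb E|\nabla f|^2+\varepsilon^2t\Big)\le C\varepsilon t\to0 .$$

So the two outputs are within $o(1)$ in total variation. ∎

### A.9 Proof of Proposition 4

We treat both fields together. Let $\kappa=1$ over $\mathbb R$ and $\kappa=2$ over $\mathbb C$.

*Reduction.* Near $W^*$, put $X_0=0$ and factor successively

$$W_l\begin{pmatrix}I&0\\X_{l-1}&I\end{pmatrix}=\begin{pmatrix}I&0\\X_l&I\end{pmatrix}\begin{pmatrix}A_l&B_l\\0&C_l\end{pmatrix}.$$

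The blocks are local analytic coordinates. Replace $(A_1,B_1)$ by the top block row $(A,B')$ of the product of the upper triangular factors. Then

$$f\asymp\|A-I\|^2+\|B'\|^2+\|X_L\|^2+\|C_L\cdots C_1\|^2 .$$

The first three terms involve $\rho(d_0+d_L-\rho)$ coordinates. Let $c(e)$ be the sum in (5), and let $c_*$ be its minimum. It remains to show that the set of tuples $(C_l)$ near $(C_l^*)$ with $\|C_L\cdots C_1\|\le\delta$ has volume $\delta^{\kappa c_*+o(1)}$.

Feasibility does not depend on the field. Indeed, a chain of real linear maps is a direct sum of chains that have dimension at most one in each layer. Scale these summands by distinct powers of a parameter that tends to $0$. Any complex chain of subspaces then converges to a chain of coordinate subspaces of the same dimensions, and the inclusions are preserved.

*Lower bound.* For feasible $e$, the tuples $(U_l,C_l)_l$ with $C_lU_{l-1}\subset U_l$ form a vector bundle over a product of Grassmannians. Its dimension is that of the parameter space minus $c(e)$. Since $e$ is nonincreasing, $U_l=\operatorname{range}(C_l\cdots C_1)$ on a dense open subset. On that subset, the projection to $(C_l)$ is an immersion. So the zero set contains manifolds of codimension $c(e)$ arbitrarily close to $(C_l^*)$. A tube around one of them gives volume at least a constant times $\delta^{\kappa c(e)}$.

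*Upper bound.* Put $P_l=C_l\cdots C_1$ and $P_0=I$. Let $E_l$ be the image of the unit ball under $(P_lP_l^\dagger+\delta^2I)^{1/2}$, with semi-axes $a_{l,1}\ge a_{l,2}\ge\cdots$. Then $C_l$ maps $E_{l-1}$ into a constant multiple of $E_l$.

Fix the semi-axes up to factors of two. There are $\log^{O(1)}(1/\delta)$ choices. The rotations that preserve $E_l$ up to a constant dilation have Haar measure at least a constant times $\prod_{i<j}(a_{l,j}/a_{l,i})^\kappa$. So, up to such dilations, there are

$$O\Big(\prod_{i<j}(a_{l,i}/a_{l,j})^\kappa\Big)$$

choices of $E_l$. Given the ellipsoids, $C_l$ lies in a box of volume

$$O\Big(\prod_{i,j}\min(1,a_{l,i}/a_{l-1,j})^\kappa\Big).$$

Let $e_l(x)$ count the semi-axes of $E_l$ that exceed $\exp(-x)$. The two products equal $\exp(\kappa\int e_l(n_l-e_l)dx)$ and $\exp(-\kappa\int e_{l-1}(n_l-e_l)dx)$. The total volume is therefore

$$O\Big(\exp\Big[-\kappa\int_0^{\log(1/\delta)}c(e(x))\,dx\Big]\Big).$$

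Suppose $x$ is at distance at least a large constant $D$ from every $-\log a_{l,i}$. Then $e(x)$ is nonincreasing from $n_0$ to $0$. The spans $U_l$ of the long axes satisfy $C_lU_{l-1}\subset U_l$ up to an error $O(\exp(-2D))$. By compactness of the Grassmannians, $e(x)$ is feasible if $D$ is large and the neighborhood of $(C_l^*)$ is small. The other values of $x$ have bounded total length. So the volume is $O(\delta^{\kappa c_*})$ for each choice of semi-axes. ∎

## B. Auxiliary Lemmas

We use the theorem of Stein (1970, Chapter III) that a symmetric Markov semigroup is analytic and contractive on $L^q$ in the sector $|\arg\tau|<\frac\pi2(1-|2/q-1|)$. By Cauchy's formula,

$$\|\mathcal Le^{\tau\mathcal L}\|_{L^q\to L^q}\le\frac C\tau\max\Big(q,\frac1{q-1}\Big).\tag{11}$$

A *regular start* is a probability law with density at most $\beta^C$ with respect to $\mu$, and with negligible mass outside a ball of radius $\varepsilon^{\alpha+o(1)}$.

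**Lemma 1.** *For the process started at $0$, the law of $X_\varepsilon$ has density at most $C\beta^{n/2}$ and negligible mass outside $B_{\sqrt\varepsilon\log\beta}$. In particular, it is a regular start. From any regular start, and for $\tau=\varepsilon^{2\alpha+o(1)}$, the following hold.*

*(i) Outside a negligible event, the path stays in a ball of radius $\varepsilon^{\alpha+o(1)}$, and $\ell(X_\tau)\le\log^2\beta$.*

*(ii) There is a smooth $w\ge0$ with $\int|\nabla w|^2d\mu\le C\tau^{-1}\log^4\beta$ such that, for $0\le g\le\beta^C$,*

$$\int gw^2d\mu=(1+o(1))\,\mathbb Eg(X_\tau)+\text{negligible}.$$

*Proof.* In the original time, the drift is Lipschitz and vanishes at $0$. Gronwall's inequality gives the stated radius at $t=1$. The drift has bounded divergence, so Nash's inequality bounds the Lebesgue transition density at $t=1$ by $C\varepsilon^{-n/2}$. By symmetry and $f(0)=0$, the density of $X_\varepsilon$ at $x$ with respect to $\mu$ equals the Lebesgue transition density from $x$ to $0$. This proves the first claim.

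The semigroup preserves the density bound $\beta^C$. This gives the bound on $\ell$, since $\mu\{\ell>\log^2\beta\}\le Ce^{-\log^2\beta}$.

Under the stationary measure, the increment of a fixed smooth function along the path is half the difference of a forward and a backward martingale (Lyons and Zheng 1988). Both have quadratic variation $O(\tau)$. So a displacement exceeding $\sqrt\tau\log\beta$ has stationary measure $O(e^{-c\log^2\beta})$. Multiplying by $\beta^C$ proves (i).

For (ii), let $p$ be the density at time $\tau$. Put $\delta=\log^{-2}\beta$, $q=1+\delta$ and $w=p^{q/2}$. The initial density has bounded $L^q$ norm. By (11) and Hölder's inequality,

$$\int|\nabla w|^2d\mu=\frac{q^2}{4\delta}\int p^\delta(-\mathcal Lp)\,d\mu\le\frac C{\delta^2\tau}.$$

Finally, $w^2/p=p^\delta=1+o(1)$ wherever $p\ge\exp(-\log^{3/2}\beta)$. The remaining set has negligible mass under both $p\mu$ and $w^2\mu$. ∎

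**Lemma 2.** *Suppose there is no bottleneck.*

*(i) For small $R$ and Lipschitz $u$, $\displaystyle\inf_c\int_{B_R}(u-c)^2d\mu\le CR^2\int_{B_{KR}}|\nabla u|^2d\mu$.*

*(ii) The conclusion of Corollary 1 holds.*

*Proof.* Let $Q=\ell+\gamma|x|^2$ with $\gamma\ge0$. In each chart, $D=\sum_jy_j\partial_j$ satisfies $DQ\ge Q$ and $|D\pi|\le C|\pi|$. Integrate $\psi u^2(DQ)e^{-Q}$ by parts over $\pi^{-1}(B_R)$. The boundary term is nonpositive because $D|\pi|>0$. Summing over the charts gives

$$\int_{B_R}Qu^2e^{-Q}\le C\int_{B_R}\big(u^2+|x||u||\nabla u|\big)e^{-Q}.$$

For (i), take $\gamma=0$ and $r=R$. For (ii), fix $R$ and take $r=\gamma^{-1/2}$. In both cases, Young's inequality gives a constant $M$ such that

$$\int_{B_R}u^2e^{-Q}\le2\int_{B_R\cap\{Q<M\}}u^2+Cr^2\int_{B_R}|\nabla u|^2e^{-Q}.$$

Apply this to $u-c$. Bound the first integral on the right by (4), on $\Omega(M\varepsilon,R)$ in case (i) and on $\Omega(M\varepsilon,\sqrt M\,r)$ in case (ii). On the enlarged set in (4), $e^{-Q}$ is bounded below. In case (ii), that set lies in $B_R$ once $\gamma$ is large. ∎

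Inequality (4) concerns only balls centered at the minimum. To control a process started at a point, we also need inequalities on smaller pieces.

Fix $s\notin\mathcal S$, a constant $K_1$, and $R=\varepsilon^{\alpha+o(1)}$. In each chart, put $Y_0=y^m/R$ and $Y_j=y_j$ for $j\ge1$. For dyadic $\eta\le\frac12$, an *$\eta$-tile* is a set of the form

$$\pi\{y:\ a_j<Y_j\le a_j+\eta,\ j=0,\dots,n\},\qquad a_j\in\eta\mathbb Z_{\ge0},$$

that meets $B_{K_1R}$. There are $O(\eta^{-n-1})$ tiles. They cover this ball up to a null set, with bounded overlap, and have diameter $O(\eta R)$.

**Lemma 3.** *(i) Every tile $T$ satisfies $\displaystyle\inf_c\int_T(u-c)^2d\mu\le C\eta^2R^2\int_T|\nabla u|^2d\mu$.*

*(ii) There are positive numbers $\mu_1,\dots,\mu_N$, which do not depend on $\eta$, such that for $\eta\ge\beta^{-c}$, every tile satisfies*

$$\mu(T)\le e^{-\beta^c}\qquad\text{or}\qquad \min_i|\log\mu(T)-\log\mu_i|\le C\log(1/\eta).$$

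*The number $N$ depends only on the charts.*

*Proof.* (i) In the coordinates $\xi=-\log y$, the tile is convex. Up to bounded factors, $\mu$ has the log-concave density $\exp(-h\cdot\xi-c\beta e^{-k\cdot\xi})$.

The function $\Psi=\eta^{-2}\sum_j(Y_j-a_j)^2$ is bounded on the tile. Each $Y_j$ is convex in $\xi$ and exceeds $a_j$, so

$$\nabla_\xi^2\Psi\succeq2\eta^{-2}\sum_jdY_j^2\succeq c\,(\eta R)^{-2}|d\pi|^2 .$$

The last step uses $\pi=RY_0\tilde\pi(y)$.

The Brascamp–Lieb inequality states that, for a probability density proportional to $e^{-V}$ on a convex set with $\nabla^2V\succ0$, we have $\operatorname{Var}u\le\mathbb E\langle(\nabla^2V)^{-1}\nabla u,\nabla u\rangle$. Apply it to the density above multiplied by $e^{-\Psi}$. Bounded factors in the density change only the constant.

(ii) The *type* of a tile consists of its chart, the set $J=\{j\ge1:a_j=0\}$, and whether $a_0=0$. We have $m_J\ne0$, since otherwise $y^m\ge\eta^C\gg R$. Define

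$$I(a,b,d)=\int_{\xi_j\ge a\ (j\in J),\ \ m_J\cdot\xi=b}\exp\big(-h_J\cdot\xi-e^{d-k_J\cdot\xi}\big),$$

with $m_J\cdot\xi\ge b$ in place of the equality when $a_0=0$. By Prékopa's theorem, marginals of log-concave functions are log-concave. So $\log I$ is concave.

The coordinates $\xi_j$ with $j\notin J$ range over intervals of length at least $\eta$ inside $[0,\log(1/\eta)]$. When $a_0>0$, the quantity $\log Y_0$ likewise ranges over an interval of length at least $c\eta$ within $O(\log(1/\eta))$ of zero. Hence, up to a factor $\eta^{\pm C}$, $\mu(T)$ is an average of $I$ over points within $O(\log(1/\eta))$ of

$$P=\big(0,\ \log(1/R),\ \log\beta\big).$$

Consider the supremum of $k_J\cdot z$ over $z\ge0$ with $m_J\cdot z=\alpha$, or with $m_J\cdot z\ge\alpha$ when $a_0=0$. It is either infinite or of the form $\alpha k_j/m_j$. Since $s\notin\mathcal S$, it differs from $1$.

If the supremum is below $1$, then $I\le e^{-\beta^c}$ on a ball of radius $c\log\beta$ about $P$.

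If it exceeds $1$, some feasible $z$ has positive entries and $k_J\cdot z>1$. Then $|\log I|\le C\log\beta$ on such a ball. A concave function with this bound is $O(1)$-Lipschitz on the ball of half the radius. Take $\mu_i=I(P)$ for each type of this second kind. ∎

**Lemma 4.** *Suppose there is no bottleneck and $s\notin\mathcal S$. If sets $\mathcal A=\mathcal A_\varepsilon$ satisfy $\mu(\mathcal A)\le\varepsilon^{\Phi(1,\alpha)+c}$ for some $c>0$, then $\mathbb P(X_\tau\in\mathcal A)\to0$.*

*Proof.* Let $\varphi=e^{(\tau-\varepsilon)\mathcal L}\mathbf 1_{\mathcal A}$. Then $0\le\varphi\le1$, and the probability in question is $\mathbb E\varphi(X_\varepsilon)$. We use radii $R\asymp\sqrt\tau/\log^2\beta$. For these radii,

$$\int\varphi\,d\mu=\mu(\mathcal A)=o(\mu(B_R)).$$

By (11) with $q=\log^2\beta$ and Hölder's inequality,

$$\int_E|\mathcal L\varphi|\,d\mu=o(b/R^2)\qquad\text{whenever }\mu(E)\le b\text{ and }b\ge\beta^{-n}.\tag{12}$$

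Put $K_1=2(2K)^N$, with $N$ from Lemma 3.

*Claim. There is $\delta>0$ such that, for every fixed $S\in(0,1]$,*

$$\mu(\{\varphi>S\}\cap B_{K_1R})=O(\beta^{-n})\quad\Longrightarrow\quad\mu(\{\varphi>(1-\delta)S\}\cap B_R)=O(\beta^{-n}).$$

*Here $\delta$ depends neither on $S$ nor on the implied constants.*

The claim proves the lemma. Start from $S=1$ and apply it a fixed number $j$ of times, on shrinking balls. By Lemma 1, $X_\varepsilon$ lies in the last ball outside a negligible event, and its density is $O(\beta^{n/2})$. Thus $\limsup\mathbb E\varphi(X_\varepsilon)\le(1-\delta)^j$ for every $j$.

To prove the claim, we update a triple $(\rho,d,b)$ that satisfies

$$\mu(\{\varphi>S-d\}\cap B_\rho)\le b .$$

By Markov's inequality, we may start from $(K_1R,\ S/2,\ \mu(B_R)/2)$. We stop once $b\le C_*\beta^{-n}$, where $C_*$ is a large constant that may depend on $S$ and on the hypothesis. The steps below keep $\rho\ge R$ and $d\ge\delta S$. Until we stop, the set $\{\varphi>S\}$ has measure $O(b/C_*)$, so its contributions below are absorbed by the main terms.

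Let $\Theta$ be a Lipschitz function that vanishes below $S-d$ and has positive derivative above it. For a cutoff $\zeta$, integration by parts against $\zeta^2\Theta(\varphi)$ gives

$$\int\zeta^2\Theta'(\varphi)|\nabla\varphi|^2d\mu\le4\int_{\varphi>S-d}|\nabla\zeta|^2\frac{\Theta(\varphi)^2}{\Theta'(\varphi)}\,d\mu+2\int\zeta^2\Theta(\varphi)|\mathcal L\varphi|\,d\mu .\tag{13}$$

Let $\varDelta=\min_i|\log b-\log\mu_i|$, and fix a large constant $D$. There are two kinds of steps.

*Steps with $\varDelta>D$.* For a large constant $C'$, round $\max(e^{-\varDelta/C'},\beta^{-c})$ up to a dyadic number $\eta$. Put $\gamma=\eta^{1/4}$ and

$$u=\frac{(\varphi-S+d)_+}{\gamma d}.$$

Equations (12) and (13), with $\Theta(\varphi)=(\varphi-S+d)_+$, give

$$\int_{B_{\rho-\gamma R/2}}|\nabla u|^2d\mu\le C\gamma^{-4}b/R^2 .$$

Every tile that meets $B_{\rho-\gamma R}$ lies in this ball. If such a tile has measure at least $2b$, then $u$ vanishes on at least half of it. By Lemma 3(i), the integral of $u^2$ over all these tiles is at most $C\eta^2\gamma^{-4}b=C\eta b$.

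By Lemma 3(ii) and the choice of $\eta$, a tile of measure below $2b$ has measure at most $\eta^{n+2}b$. These small tiles have total measure at most $C\eta b$.

So $\mu(\{u\ge1\}\cap B_{\rho-\gamma R})\le b/2$ if $D$ is large. The new triple is

$$\big(\rho-\gamma R,\ (1-\gamma)d,\ b/2\big).$$

*Steps with $\varDelta\le D$.* Let $d'$ be a small constant multiple of $d$. For $\varphi\le S$, take

$$\Theta(\varphi)=\Big(\frac1{S+d'-\varphi}-\frac1{d+d'}\Big)_+,$$

and continue it linearly above $S$. Then $\Theta^2/\Theta'\le1$ on $(S-d,S]$. Put

$$u=\log_+\frac{d+d'}{S+d'-\min(\varphi,S)} .$$

We have $|\nabla u|^2\le\Theta'(\varphi)|\nabla\varphi|^2$. So (12) and (13) give $\int_{B_{\rho/2}}|\nabla u|^2d\mu\le Cb/\rho^2$.

The function $u$ vanishes on at least half of $B_{\rho/(2K)}$. By Lemma 2(i), the integral of $u^2$ over that ball is at most $Cb$. On $\{\varphi>S-d'\}$, we have $u\ge\log(d/(2d'))$. Choose $d'/d$, depending only on $D$, so that the new triple is

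$$\big(\rho/(2K),\ d',\ e^{-3D}b\big).$$

*Summing the steps.* Each step of the second kind carries $b$ past the window $|\log b-\log\mu_i|\le D$ of some $\mu_i$. Since $b$ decreases, there are at most $N$ such steps.

Every step at least halves $b$. So there are $O(\log\beta)$ steps, and each unit range of $\varDelta$ is visited $O(N)$ times. Over the steps of the first kind,

$$\sum\gamma\le Ce^{-D/(4C')}+O(\beta^{-c/4}\log\beta)\le\tfrac12$$

if $D$ is large. Hence, throughout the iteration,

$$\rho\ge K_1R/(2K)^N-R/2\ge R,\qquad d\ge\tfrac14(d'/d)^NS,$$

where $d'/d$ denotes the fixed ratio chosen above. This proves the claim with $\delta=\frac14(d'/d)^N$. ∎
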